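# Radius of primal-dual lifting: tight bounds for the ℓ₁-cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's primal-dual lifting turns a primal Newton step into a feasible primal-dual pair. For self-scaled barriers, it works whenever the step is shorter than the distance to the boundary along its line. For a general logarithmically homogeneous self-concordant barrier with parameter $\nu$, the existing theory guarantees only the fraction $1/\nu$ of this distance. We determine how much a better barrier of this class can gain on the epigraph of the $\ell_1$-norm in $R^n$. For every $\nu\ge 2n$, the largest fraction that can be guaranteed with parameter at most $\nu$ is

$$\Theta\left(\min\left\{1,\ \tfrac1n\log_2\tfrac{\nu}{n}\right\}\right).$$

Thus the fraction $1/\nu$ has the best possible order when $\nu=O(n)$, and any constant fraction requires an exponential parameter. The matching barriers are explicit one-dimensional integrals. Changing the lifting formula does not help: up to a constant factor, the same threshold decides whether the relative length of the Newton step bounds the optimality gap at all.

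**Keywords:** conic problems, interior-point methods, potential-reduction methods, self-concordant barriers, primal-dual lifting, lower bounds.

## 1 Introduction

**Motivation.** The potential-reduction methods of Nesterov [10] rest on the *primal-dual lifting* from [9]. Given the Newton step $\delta$ at a primal point $u$, with barrier $F$ and penalty parameter $t$, the lifting forms

$$x=u-\delta,\qquad s=\tfrac1tF''(u)x .$$

This pair is strictly feasible if $\delta$ has length less than one in the Hessian norm. The primal correction stage therefore runs until a test of this kind is passed.

For self-scaled barriers, a much weaker test is enough. They satisfy $F''(u)K=K^*$ [12], so $s$ is feasible as soon as $x$ is. The inclusion $F''(u)K\subseteq K^*$ also holds for barriers with negative curvature, in particular for hyperbolic barriers [3], [13]. It underlies the dual certificates of [2], and related long-step properties are used in [1], [6]. For all these barriers, it suffices to compare the step with the distance to the boundary.

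Such a test suits the regime proposed at the end of [10], where one lifting reduces the potential by an amount of order $\nu$. Is it available for other cones, if we accept a fraction of the distance and are free to redesign the barrier? We call the admissible fraction the *lifting radius* of the barrier.

The results cited above give sufficient conditions for radius one. The general theory gives radius $1/\nu$. We know of no published bound that limits the radius of all barriers on a given cone. The usual lower bounds on $\nu$ (see Section 2.3 in [11]) cannot exceed the dimension [4]. Nor is there a shortage of suitable operators at a single point: a rank-one correction of $F''(u)$ always maps $K$ into $K^*$ [13].

In this paper we find the optimal radius, up to absolute constants, for the cone

$$K_n=\{(\tau,w)\in R\times R^n:\ \tau\ge\|w\|_1\}.$$

Every logarithmically homogeneous self-concordant barrier for $K_n$ with lifting radius $\theta$ has parameter

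$$\nu\ \ge\ \tfrac n{32}\,2^{\,n\theta/50},$$

and this is sharp up to the constants. So any barrier with polynomial parameter has radius $O(\frac{\ln n}{n})$. In contrast, the dual cone has a barrier with parameter $2n$ and radius one.

Our starting point is the classical fact that the $\ell_1$-norm is hard to approximate by functions that are smooth in the same norm (for a polynomial counterpart, see [5]). We show that near the boundary this obstruction can be repeated on disjoint groups of coordinates, and that the losses multiply. The matching construction uses the entropy smoothing of the absolute value [8].

**Contents.** In Section 2 we define the lifting radius, explain its role in the potential-reduction scheme, and state the main result. Section 3 proves the lower bound on the parameter. Section 4 constructs the matching barriers. In Section 5 we derive a limitation on the two prediction steps of [10].

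**Notation and generalities.** Let $K$ be a proper cone (closed, convex, pointed, with nonempty interior) in a finite-dimensional space $E$, and let $K^*\subset E^*$ be its dual. For vectors, $\preceq$ denotes the order defined by $K$ or $K^*$. For operators, it denotes the semidefinite order.

A convex $C^3$-function $F$ on $\operatorname{int}K$ is a *$\nu$-normal barrier* if it tends to infinity at the boundary and

$$|D^3F(u)[h,h,h]|\le2\|h\|_u^3,\qquad F(\lambda u)=F(u)-\nu\ln\lambda\quad(\lambda>0),$$

where $\|h\|_u=\langle F''(u)h,h\rangle^{1/2}$. The size of $h$ relative to the distance to the boundary is the *Minkowski norm*

$$|h|_u=\min\{\alpha\ge0:\ \alpha u\pm h\in K\}.$$

It does not depend on the barrier.

We use the following standard facts [7], [11]. For $u\in\operatorname{int}K$, $h\in E$ and $v\in K$,

$$F''(u)u=-F'(u)\in\operatorname{int}K^*,\qquad\langle -F'(u),u\rangle=\nu, \tag{1.1}$$

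$$|h|_u\le\|h\|_u, \tag{1.2}$$

$$\|v\|_u\le\langle-F'(u),v\rangle. \tag{1.3}$$

By (1.1), a normal barrier is nonincreasing along the directions of its cone. The function $F_*(s)=\max_u\{-\langle s,u\rangle-F(u)\}$ is a $\nu$-normal barrier for $K^*$, and

$$F_*'(-F'(u))=-u,\qquad F(u)+F_*(s)\ge-\nu-\nu\ln\tfrac{\langle s,u\rangle}{\nu}. \tag{1.4}$$

Equality holds in the last relation when $s$ is a positive multiple of $-F'(u)$.

## 2 Radius of primal-dual lifting

Consider the pair of problems

$$f^*=\min\{\langle c,x\rangle:\ Ax=b,\ x\in K\},\qquad\max\{\langle b,y\rangle:\ s+A^*y=c,\ s\in K^*\}. \tag{2.1}$$

We assume that $A$ is surjective and both problems are strictly feasible. For a strictly feasible primal point $u$ and $t>0$, the Newton step $\delta=\delta_t(u)$ and the multiplier $y$ solve

$$tc+F'(u)+F''(u)\delta=tA^*y,\qquad A\delta=0. \tag{2.2}$$

The lifting of [9], [10] is

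$$x=u-\delta,\qquad s=c-A^*y\overset{(1.1)}{=}\tfrac1tF''(u)(u-\delta). \tag{2.3}$$

**Definition 1** *The lifting radius $\theta(F)$ is the largest $\theta$ such that $F''(u)(u-h)\in K^*$ for all $u\in\operatorname{int}K$ and all $h$ with $|h|_u\le\theta$.*

Equivalently, $L=1/\theta(F)$ is the smallest constant for which

$$|\langle F''(u)h,v\rangle|\ \le\ L\,|h|_u\,\langle-F'(u),v\rangle,\qquad u\in\operatorname{int}K,\ h\in E,\ v\in K. \tag{2.4}$$

**Lemma 1** *Let $F$ be a $\nu$-normal barrier.*

1. *We have $1/\nu\le\theta(F)\le1$.*
2. *If $F''(u)K\subseteq K^*$ for all $u$, then $\theta(F)=1$.*
3. *Let $\kappa>0$. If $F''(u+h)\preceq(1-|h|_u)^{-\kappa}F''(u)$ whenever $|h|_u<1$, then $\theta(F)\ge1/\kappa$.*

**Proof:**
Taking $h=v=u$ in (2.4) gives $L\ge1$. If $|h|_u\le1$, then

$$2\|h\|_u\le\|u+h\|_u+\|u-h\|_u\overset{(1.3)}{\le}2\nu.$$

The Cauchy–Schwarz inequality and (1.3) now give $L\le\nu$. Item 2 follows from the definition.

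For item 3, apply the assumption to $\pm\epsilon h$ and let $\epsilon\to0$. We get $|D^3F(u)[h,v,v]|\le\kappa|h|_u\|v\|_u^2$. Fix $v\in K$, and for $\lambda\ge0$ put

$$\phi(\lambda)=\langle F''(u+\lambda v)h,v\rangle,\qquad p(\lambda)=\langle-F'(u+\lambda v),v\rangle.$$

Since $|h|_{u+\lambda v}\le|h|_u$, we have $|\phi'|\le-\kappa|h|_u\,p'$. Also $\lambda p(\lambda)\le\nu$ by (1.1), and $|\phi|\le\nu|h|_u\,p$ by item 1. So both functions vanish at infinity, and integration yields $|\phi(0)|\le\kappa|h|_u\,p(0)$. □

Up to an additive constant, the potential used in [10] is

$$P(x,s)=F(x)+F_*(s)+(\nu+\rho)\ln\langle s,x\rangle.$$

At a current pair $(u,\bar s)$, the lifting is performed with $t=(\nu+\rho)/\langle\bar s,u\rangle$. The next theorem shows that $\theta(F)$ is the right threshold for ending the primal stage by a test on $|\delta|_u$.

**Theorem 1** *Let $F$ be a $\nu$-normal barrier and $\theta=\theta(F)$.*

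1. *Suppose $|\delta_t(u)|_u\le\beta\theta$ with $\beta\in(0,1)$. Then the pair (2.3) is strictly feasible, and*
$$\langle c,u\rangle-f^*\le(1+\beta)\tfrac\nu t.$$
*If in addition $\beta\le\frac1{50}$, $\rho=\frac\nu2$, and $t=(\nu+\rho)/\langle\bar s,u\rangle$ for a strictly feasible $\bar s$, then $P(x,s)\le P(u,\bar s)-\frac\nu{10}$.*

2. *Suppose $\theta<1$ and $\gamma>\frac{2\theta}{1-\theta}$. For every $R\ge\nu$ there is a problem (2.1), with one equality constraint and a bounded primal feasible set, that has a strictly feasible point $u$ with*
$$|\delta_1(u)|_u\le\gamma,\qquad\langle c,u\rangle-f^*=R.$$

**Proof:**
For the first statement, put $s_0=-\frac1tF'(u)$. Since $|\delta|_u\le\beta$, and Definition 1 applies to $h=\pm\delta/\beta$, we have

$$(1-\beta)u\preceq x\preceq(1+\beta)u,\qquad(1-\beta)s_0\preceq s\preceq(1+\beta)s_0.$$

Hence the pair is strictly feasible, and $\langle c,u\rangle-f^*\le\langle s,u\rangle\le(1+\beta)\nu/t$. By monotonicity and homogeneity of the barriers,

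$$P(x,s)\le P(u,s_0)-2\nu\ln(1-\beta)+2(\nu+\rho)\ln(1+\beta).$$

By (1.4), $P(u,s_0)\le P(u,\bar s)-\rho\ln(1+\rho/\nu)$. Finally, $\frac12\ln1.5+2\ln0.98-3\ln1.02>0.1$.

For the second statement, choose $\theta'\in(\theta,1)$ with $2\theta'/(1-\theta')\le\gamma$. There are $u$ and $h$ with $|h|_u\le\theta'$ and $B(u-h)\notin K^*$, where $B=F''(u)$. Thus $\langle B(u-h),v\rangle<0$ for some $v$ generating an extreme ray of $K$. By item 2 of Lemma 1, $\dim E\ge2$, so $v$ is a boundary point.

Take $a_0\in K^*$ with $\langle a_0,v\rangle=0$ and $\langle a_0,u\rangle=1$. For $\epsilon\in(0,1)$, put

$$a=(1-\epsilon)a_0-\tfrac\epsilon\nu F'(u)\in\operatorname{int}K^*,\qquad\sigma=\langle a,h\rangle,\qquad\delta=\tfrac{h-\sigma u}{1-\sigma}.$$

Then $\langle a,u\rangle=1$ and $|\sigma|\le\theta'$. Consequently,

$$\langle a,\delta\rangle=0,\qquad|\delta|_u\le\gamma,\qquad u-\delta=\tfrac{u-h}{1-\sigma}.$$

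For $\lambda\in[0,1]$, consider the objective $c_\lambda=B(u-\lambda\delta)$ on the compact set $\{x\in K:\langle a,x\rangle=1\}$. The dual problem is strictly feasible since $a\in\operatorname{int}K^*$. For $t=1$, system (2.2) has the solution $(\lambda\delta,0)$.

The gap $\langle c_\lambda,u\rangle-f^*$ is continuous in $\lambda$. At $\lambda=0$ it is at most $\nu$, because $c_0\in K^*$. At $\lambda=1$ we have $\langle c_1,u\rangle\ge0$, and the feasible point $v/\langle a,v\rangle$ gives

$$f^*\le\frac{\langle B(u-h),v\rangle}{2\langle a,v\rangle}\to-\infty\qquad(\epsilon\to0).$$

So for small $\epsilon$ the gap equals $R$ at some $\lambda$. □

The second statement concerns the true optimal value, so it limits every rule for producing a dual point. For example, take $R$ just below $\nu+\rho$. The lower bound $\langle c,u\rangle-(\nu+\rho)$, which corresponds to $t=1$, is then already arbitrarily close to $f^*$, although the Newton step passes the test $|\delta|_u\le\gamma$.

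We can now state the main result. Let $\theta_n(\nu)$ be the supremum of $\theta(F)$ over all normal barriers for $K_n$ with parameter at most $\nu$.

**Theorem 2** *For all $n\ge1$ and $\nu\ge2n$,*

$$\tfrac1{39}\min\left\{1,\tfrac1n\log_2\tfrac\nu n\right\}\ \le\ \theta_n(\nu)\ \le\ 300\min\left\{1,\tfrac1n\log_2\tfrac\nu n\right\}. \tag{2.5}$$

The proof is completed at the end of Section 4.

## 3 Lower bound for the barrier parameter

We write $u=(\tau,w)$ and $r(u)=\tau-\|w\|_1$. Let $e_0,\dots,e_n$ be the coordinate vectors of $R\times R^n$. The cone $K_n$ is generated by the vectors $e_0\pm e_i$, and $K_n^*=\{(\sigma,g):\sigma\ge\|g\|_\infty\}$. Throughout this section, $F$ is an arbitrary $\nu$-normal barrier for $K_n$ and $L=1/\theta(F)$.

The argument follows the quantity $r(u)\langle-F'(u),e_0\rangle$. On the axis $w=0$ it equals $\nu$. We show that an average of this quantity can be halved by moving $O(L)$ coordinates away from zero. On the other hand, it stays large while many coordinates remain zero. We start with the second fact.

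**Lemma 2** *If $u=(\tau,w)\in\operatorname{int}K_n$ and $w$ has at least $k$ zero coordinates, then*

$$\langle-F'(u),e_0\rangle\ \ge\ \frac{k}{8\,r(u)}. \tag{3.1}$$

**Proof:**
Let $s=(\sigma,g)=-F'(u)$ and $Z=\{i:w_i=0\}$. Put $a=(1,-\operatorname{sign}w)$, where $\operatorname{sign}0=0$. Then $\langle a,u\rangle=r(u)$. For $\alpha\in[-1,1]^Z$, define

$$s_\alpha=s+\sigma\Big(a+\sum_{i\in Z}\alpha_ie_i\Big),\qquad\phi(\alpha)=F_*(s_\alpha).$$

Since $s_\alpha-s\in K_n^*$, we have $\phi(\alpha)\le F_*(s)$. Convexity and (1.4) give $\phi(0)\ge F_*(s)-\sigma r(u)$.

The leading coordinate of $s_\alpha$ is $2\sigma$. Hence the Minkowski norm of $e_i$ at $s_\alpha$, taken in $K_n^*$, is at least $\frac1{2\sigma}$. By (1.2) for $F_*$, we get $\partial^2\phi/\partial\alpha_i^2\ge\frac14$.

Thus $\phi(\alpha)-\frac18\sum_i\alpha_i^2$ is convex in each variable separately. Its average over the vertices of the cube is therefore at least $\phi(0)$. This gives

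$$F_*(s)-\tfrac18|Z|\ \ge\ F_*(s)-\sigma r(u),$$

which implies (3.1). □

Let $G$ be the average of $F$ over the $2^n$ sign changes of $w$. These maps preserve $K_n$, $e_0$ and $r$. Hence $G$ is convex, logarithmically homogeneous with the same $\nu$, even in each $w_i$, and satisfies (2.4) and (3.1). We do not need $G$ to be self-concordant. Define

$$f_w(r)=G(\|w\|_1+r,\ w),\qquad r>0.$$

Each $f_w$ is convex and decreasing.

**Lemma 3** *Let $w_i=0$, and let $w'$ be obtained from $w$ by replacing this coordinate with $\xi>0$. Then for all $r\ge2L\xi$,*

$$f_w(r+\xi)\ \le\ f_{w'}(r)\ \le\ f_w\big(r+\tfrac\xi2\big). \tag{3.2}$$

**Proof:**
Put $u=(\|w\|_1+r,w)$ and $v=e_0+e_i$. Then $f_{w'}(r)=G(u+\xi v)$. Since $G$ is convex and even in $w_i$, we have $G(u+\xi e_0)\le G(u+\xi v)$. This is the left inequality.

For $\alpha\ge0$, let $p(\alpha)=\langle-G'(u+\alpha v),v\rangle$. This function is positive and nonincreasing. By evenness, $p(0)=-f_w'(r)$. Since $u+\alpha v\succeq re_0$ and $2e_0\pm v\in K_n$, we have $|v|_{u+\alpha v}\le2/r$. Hence

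$$p'(\alpha)\overset{(2.4)}{\ge}-\tfrac{2L}r\,p(\alpha)\ge-\tfrac{2L}r\,p(0).$$

Integrating twice, we obtain

$$f_w(r)-f_{w'}(r)=\int_0^\xi p(\alpha)\,d\alpha\ \ge\ p(0)\Big(\xi-\tfrac{L\xi^2}r\Big)\ \ge\ -\tfrac\xi2f_w'(r).$$

By convexity, the last expression is at least $f_w(r)-f_w(r+\frac\xi2)$. □

For $0\le k\le n$, define

$$D_k=\inf\{f_w(r)-f_w(4r):\ r>0,\ w\text{ has at least }k\text{ zero coordinates}\}.$$

Homogeneity and integration of (3.1) give

$$D_n=\nu\ln4,\qquad D_k\ge\tfrac k8\ln4. \tag{3.3}$$

**Lemma 4** *Let $j=\lceil24L\rceil$. Then $D_{k+j}\ge2D_k$ for $0\le k\le n-j$.*

**Proof:**
Fix $r>0$ and a vector $w$ with at least $k+j$ zero coordinates. Put $\bar r=r/7$ and $\xi=12\bar r/j$, so that $2L\xi\le\bar r$. Let $w'$ be obtained by replacing $j$ zero coordinates of $w$ with $\xi$.

Apply Lemma 3 to these coordinates one at a time. Each application increases the argument of $f$, so the hypothesis of the lemma remains valid. For all $z\ge\bar r$ we get

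$$f_w(z+12\bar r)\ \le\ f_{w'}(z)\ \le\ f_w(z+6\bar r).$$

In particular, $f_{w'}(\bar r)\le f_w(r)$ and $f_{w'}(16\bar r)\ge f_w(4r)$. Therefore

$$f_w(r)-f_w(4r)\ \ge\ [f_{w'}(\bar r)-f_{w'}(4\bar r)]+[f_{w'}(4\bar r)-f_{w'}(16\bar r)]\ \ge\ 2D_k.$$

□

**Theorem 3** *Every $\nu$-normal barrier $F$ for $K_n$ satisfies*

$$\nu\ \ge\ \tfrac n{32}\,2^{\,n\theta(F)/50}. \tag{3.4}$$

**Proof:**
Since $L\ge1$, we have $j\le25L$. Put $l=\lfloor\frac n{2j}\rfloor$. Then $l\ge\frac n{50L}-1$ and $n-lj\ge\frac n2$. By Lemma 4 and (3.3),

$$\nu\ln4=D_n\ \ge\ 2^lD_{n-lj}\ \ge\ 2^l\,\tfrac n{16}\ln4.$$

□

Combining this with Theorem 1 gives a statement that does not involve the lifting formula.

**Corollary 1** *Let $F$ be a $\nu$-normal barrier for $K_n$, and suppose $\gamma=\frac{150}n\log_2\frac{32\nu}n<1$. Then there are problems (2.1) over $K_n$ with bounded primal feasible sets, and strictly feasible points $u$, for which $|\delta_1(u)|_u\le\gamma$ while $\langle c,u\rangle-f^*$ is arbitrarily large.*

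**Proof:**
By (3.4), $\theta=\theta(F)\le\gamma/3<1/3$. Hence $\frac{2\theta}{1-\theta}<3\theta\le\gamma$. □

The bound also passes to every cone that has $K_n$ as a section through its interior.

**Corollary 2** *Let $C\subset E$ be a proper cone. Suppose a linear map $J:R^{n+1}\to E$ satisfies $J^{-1}(C)=K_n$ and $Je_0\in\operatorname{int}C$. Then every $\nu$-normal barrier $F$ for $C$ satisfies (3.4).*

**Proof:**
The function $F\circ J$ is a $\nu$-normal barrier for $K_n$, and $|Jh|_{Ju}=|h|_u$. By (2.4), $\theta(F\circ J)\ge\theta(F)$. □

This covers the epigraph of the nuclear norm of $n\times n$ matrices (restrict to diagonal matrices). It covers the epigraph of a sum of $n$ norms of independent blocks (restrict each block to a line). It also covers $K_n\times K_n^*$, with $J(\tau,w)=((\tau,w),(\tau,0))$. For this last cone, exchanging the primal and dual problems does not help.

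## 4 Barriers with large lifting radius

Fix a real number $d\in[1,n]$, and put $q=n/d$ and $N=2^d$. Define

$$\Psi(u)=-\tau+\frac1q\sum_{i=1}^n\ln\big(2\cosh(qw_i)\big),$$

$$H(u)=\int_0^\infty\Big[e^{\Psi(\mu u)}-Ne^{-\mu}\Big]\frac{d\mu}\mu,\qquad u\in\operatorname{int}K_n. \tag{4.1}$$

For $q=1$, this is the logarithmic barrier built from all $2^n$ facets of $K_n$.

**Theorem 4** *The function $F=256\,nN^4H$ is a normal barrier for $K_n$ with*

$$\nu=n\,2^{\,8+5d},\qquad\theta(F)\ge\frac d{3n}. \tag{4.2}$$

We begin with the elementary properties of $H$. From $e^{|z|}\le2\cosh z\le2e^{|z|}$ we get

$$e^{-\mu r(u)}\ \le\ \pi(\mu)\overset{\rm def}{=}e^{\Psi(\mu u)}\ \le\ Ne^{-\mu r(u)}. \tag{4.3}$$

Since also $\pi(0)=N$, the integral (4.1) converges. A change of variable and the identity $\int_0^\infty(e^{-\mu}-e^{-\mu/\lambda})\frac{d\mu}\mu=-\ln\lambda$ give

$$H(\lambda u)=H(u)-N\ln\lambda. \tag{4.4}$$

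Moreover, $\pi(\mu)\ge Ne^{-\mu\tau}\ge N(1-\mu\tau)$. Using this bound on $[0,1]$ and (4.3) on $[1,\infty)$, we obtain

$$H(u)\ \ge\ -N(\tau+1)+\int_1^\infty e^{-\mu r(u)}\frac{d\mu}\mu.$$

So $H$ tends to infinity at the boundary of $K_n$.

Put $\eta_i=q\mu w_i$. For directions $h=(h_0,\dots,h_n)$ and $v=(v_0,\dots,v_n)$, define the following functions of $\mu$:

$$m_h=h_0-\sum_{i=1}^nh_i\tanh\eta_i,\qquad V_{h,v}=\sum_{i=1}^n\frac{h_iv_i}{\cosh^2\eta_i},$$

$$T_h=\sum_{i=1}^n\frac{h_i^3\tanh\eta_i}{\cosh^2\eta_i},\qquad Q_{h,v}=m_hm_v+qV_{h,v}.$$

They are bounded, so (4.3) justifies differentiation under the integral:

$$\begin{aligned}
\langle-H'(u),v\rangle&=\int_0^\infty\pi\,m_v\,d\mu,\\
\langle H''(u)h,v\rangle&=\int_0^\infty\pi\,Q_{h,v}\,\mu\,d\mu,\\
D^3H(u)[h,h,h]&=-\int_0^\infty\pi\,\big(m_h^3+3q\,m_hV_{h,h}+2q^2T_h\big)\,\mu^2\,d\mu.
\end{aligned} \tag{4.5}$$

In particular, $H''(u)$ is positive definite.

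**Lemma 5** *The function $H$ satisfies (2.4) with $L=3q-2$.*

**Proof:**
Let $|h|_u\le1$ and $v\in K_n$. For fixed $\mu$, consider the random vector $a=(1,-\epsilon_1,\dots,-\epsilon_n)\in K_n^*$, where the $\epsilon_i$ are independent signs with means $\tanh\eta_i$. Then $m_h=\mathbf E\langle a,h\rangle$, and $V_{h,v}$ is the covariance of $\langle a,h\rangle$ and $\langle a,v\rangle$. Hence

$$Q_{h,v}=q\,\mathbf E\big[\langle a,h\rangle\langle a,v\rangle\big]-(q-1)m_hm_v.$$

Since $|\langle a,h\rangle|\le\langle a,u\rangle$ and $\langle a,v\rangle\ge0$, it follows that

$$|Q_{h,v}|\ \le\ Q_{u,v}+2(q-1)m_um_v. \tag{4.6}$$

We integrate both terms with the weight $\pi\mu$. The first gives $\langle H''(u)u,v\rangle$, which equals $\langle-H'(u),v\rangle$ by (4.4). For the second, use $\pi'=-\pi m_u$ and integrate by parts:

$$\int_0^\infty\pi\,m_um_v\,\mu\,d\mu=\int_0^\infty\pi\,(m_v+\mu m_v')\,d\mu. \tag{4.7}$$

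If $v=e_0\pm e_i$, then $m_v=1+\tanh z$ with $z=\mp\eta_i$, and

$$\mu m_v'=z(1-\tanh z)\,m_v=\frac{2z}{e^{2z}+1}\,m_v\ \le\ \tfrac12m_v.$$

By linearity, $\mu m_v'\le\frac12m_v$ for all $v\in K_n$. So (4.7) is at most $\frac32\langle-H'(u),v\rangle$, and (4.6) gives the constant $1+3(q-1)$. □

**Lemma 6** *For all $u\in\operatorname{int}K_n$ and all $h$,*

$$|D^3H(u)[h,h,h]|\ \le\ 32\sqrt n\,N^2\,\langle H''(u)h,h\rangle^{3/2}.$$

**Proof:**
By homogeneity, we may assume $r(u)=1$ and $\langle H''(u)h,h\rangle=1$. We write $m,V,T,Q$ for $m_h,V_{h,h},T_h,Q_{h,h}$. By (4.3) and (4.5),

$$\int_0^\infty e^{-\mu}Q\,\mu\,d\mu\le1, \tag{4.8}$$

and $|D^3H(u)[h,h,h]|\le N(3I_1+2q^2I_2)$, where

$$I_1=\int_0^\infty e^{-\mu}|m|\,Q\,\mu^2\,d\mu,\qquad I_2=\int_0^\infty e^{-\mu}|T|\,\mu^2\,d\mu.$$

To estimate $I_1$, we first bound the growth of $Q$. Since $|z|\le\cosh z$,

$$|\mu m'|\le\sum_{i=1}^n\frac{|h_i\eta_i|}{\cosh^2\eta_i}\le\sum_{i=1}^n\frac{|h_i|}{\cosh\eta_i}\le\sqrt{nV}=\sqrt d\,\sqrt{qV}.$$

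The function $V$ is nonincreasing in $\mu$. Therefore

$$\mu Q'\ \le\ 2\sqrt d\,|m|\sqrt{qV}\ \le\ \sqrt d\,Q\ \le\ d\,Q. \tag{4.9}$$

This has two consequences. First, $(e^{-\mu}\mu^2Q)'\le(d+2)e^{-\mu}\mu Q$. By (4.8), $e^{-\mu}\mu^2Q\le d+2\le3n$, and so

$$\mu|m|\le\sqrt{3n}\,e^{\mu/2}.$$

Second, $Q(2\mu)\le NQ(\mu)$. Combining these bounds, we get

$$I_1\le\sqrt{3n}\int_0^\infty e^{-\mu/2}Q(\mu)\,\mu\,d\mu=4\sqrt{3n}\int_0^\infty e^{-\mu}Q(2\mu)\,\mu\,d\mu\overset{(4.8)}{\le}4\sqrt{3n}\,N.$$

To estimate $I_2$, put $\omega_i=1+2q|w_i|$. Then

$$e^{-\omega_i\mu}\ \le\ \frac{e^{-\mu}}{\cosh^2\eta_i}\ \le\ 4e^{-\omega_i\mu}.$$

The left inequality and (4.8) give $q\sum_ih_i^2/\omega_i^2\le1$. The right inequality then gives

$$I_2\ \le\ 8\sum_{i=1}^n\frac{|h_i|^3}{\omega_i^3}\ \le\ 8q^{-3/2}.$$

Since $q\le n$ and $N\ge2$, we conclude that

$$|D^3H(u)[h,h,h]|\ \le\ N\big(12\sqrt{3n}\,N+16\sqrt q\big)\ \le\ 32\sqrt n\,N^2.$$

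□

**Proof of Theorem 4:**
By Lemma 6, multiplying $H$ by $(16\sqrt n\,N^2)^2=256\,nN^4$ makes it self-concordant. By (4.4), the resulting parameter is $256\,nN^5$. Inequality (2.4) is unchanged by scaling, so Lemma 5 gives $\theta(F)\ge\frac1{3q}=\frac d{3n}$. □

**Proof of Theorem 2:**
Put $\ell=\log_2(\nu/n)\ge1$. Theorem 3 gives $\theta_n(\nu)\le50(\ell+5)/n\le300\,\ell/n$, and Lemma 1 gives $\theta_n(\nu)\le1$. This proves the right inequality in (2.5).

If $\ell\ge13$, apply Theorem 4 with $d=\min\{n,\ell/13\}$. Then $8+5d\le13d\le\ell$, so the parameter is at most $\nu$. The radius is at least $\frac d{3n}\ge\frac1{39}\min\{1,\ell/n\}$.

If $\ell<13$, take the barrier dual to $-\sum_i\ln(\sigma^2-g_i^2)$, the logarithmic barrier of $K_n^*$. Its parameter is $2n\le\nu$. By Lemma 1, its radius is at least $\frac1{2n}\ge\frac\ell{26n}$. □

## 5 Prediction step

The lifting radius also restricts the step that follows the lifting. Let $u$ be the point of the central path with $t=1$. Then $\delta=0$, $x=u$ and $s=-F'(u)$. The affine-scaling direction of [10] solves

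$$\Delta s+F''(u)\Delta x=s,\qquad A\Delta x=0,\qquad\Delta s+A^*\Delta y=0. \tag{5.1}$$

At such a point, $F'(x)-F''(u)F_*'(s)=0$. So the first-order direction from Section 4 of [10] solves the same system with right-hand side $\frac\rho\nu s$, and the two directions define the same ray.

The analysis in [10] guarantees feasibility of $(x-\alpha\Delta x,\,s-\alpha\Delta s)$ for $0\le\alpha<1/\sqrt\nu$. More can be said when $\theta(F)=1$. Indeed,

$$s-\alpha\Delta s=F''(u)\big(u-\alpha(u-\Delta x)\big),$$

so the primal bound $|\Delta x|_u\le2$ makes every $\alpha\in[0,\frac13]$ feasible on both sides. When the radius is small, this conclusion fails.

**Theorem 5** *Let $F$ be a normal barrier with $\theta=\theta(F)\le\frac14$. There is a strictly feasible pair (2.1) such that, at the central point with $t=1$,*

$$|\Delta x|_u\le2,\qquad s-\alpha\Delta s\notin K^*\quad\text{for all }\alpha\ge4\sqrt\theta.$$

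**Proof:**
Let $L=1/\theta\ge4$. Since $L$ is the smallest constant in (2.4), we can choose $u$, $h$ and $v\in K$ such that, with $B=F''(u)$,

$$|h|_u=1,\qquad\langle Bu,v\rangle=1,\qquad\langle Bh,v\rangle>\tfrac34L.$$

Applying (2.4) to the vectors $u\pm h\in K$ gives

$$\|h\|_u^2=\tfrac12\langle Bh,(u+h)-(u-h)\rangle\le L\nu.$$

Put $\sigma=\langle Bu,h\rangle/\nu\in[-1,1]$ and $g=\sqrt\theta\,(h-\sigma u)$. Then

$$\langle Bu,g\rangle=0,\qquad\|g\|_u^2\le\nu,\qquad|g|_u\le2\sqrt\theta\le1,$$

$$\langle Bg,v\rangle>\sqrt\theta\,\big(\tfrac34L-1\big)\ge\tfrac1{2\sqrt\theta}.$$

Let $\gamma=\nu/(\nu+\|g\|_u^2)\in[\frac12,1]$, and define

$$\Delta x=\gamma(u-g),\qquad\Delta s=B(u-\Delta x)=B\big((1-\gamma)u+\gamma g\big).$$

By the choice of $\gamma$, we have $\langle\Delta s,\Delta x\rangle=0$. Also $|\Delta x|_u\le2$ and $\langle\Delta s,v\rangle>\frac1{4\sqrt\theta}$.

Take $c=Bu$ and the single constraint $\langle\Delta s,x\rangle=\langle\Delta s,u\rangle$. Then $(x,s,y)=(u,c,0)$ is strictly feasible and central for $t=1$, and $(\Delta x,\Delta s,-1)$ solves (5.1). For $\alpha\ge4\sqrt\theta$ we get

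$$\langle s-\alpha\Delta s,v\rangle=1-\alpha\langle\Delta s,v\rangle<0.$$

□

The primal feasible set in this example is unbounded. Now let $F$ be any normal barrier for $K_n$ with $\nu=O(n)$, and let $n$ be large. Theorems 3 and 5 give a central point where the primal step $\alpha=\frac12$ is feasible, but the dual step leaves the cone at $\alpha=O(1/\sqrt\nu)$. Thus no barrier of linear parameter improves the order of the safe step in [10], even under the extra condition $|\Delta x|_u\le2$.

We close with the scope of these results. They concern the validity of the lifting and of a single prediction step; they are not lower bounds on the number of iterations. They apply to barriers defined on the cone itself. Since $K_n$ is a linear image of $R_+^{2n}$, a reformulation with additional variables has radius one with parameter $2n$. By Theorem 3, eliminating these variables while keeping a constant radius costs an exponential factor in the parameter. Finally, the construction of Section 4 uses the product structure of the cube. We do not know whether every proper cone of dimension $n+1$ admits barriers with the trade-off (4.2), up to absolute constants.
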